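\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\Or}{\mathsf{Train}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{The Oracle Complexity of Constrained Learning\\ with Non-Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness, robustness, and safety requirements are usually imposed on a model by training it repeatedly with different weights on the constraints. Without convexity, none of the trained models need be feasible, and the standard remedy is to randomize among them. When the constraints are many, this takes on the order of $\eps^{-2}$ training runs to reach accuracy $\eps$, however the weights are chosen. We show that this barrier belongs to randomization and not to constrained learning. Combining the outputs of the trained models with a learned rule gives a near-optimal, near-feasible predictor after only $\tilde O(\gamma/\eps)$ runs. Here $\gamma$ is a factorization norm of the losses, at most $\sqrt K$ for $K$-class classification. The bound is logarithmic in the number $m$ of constraints and does not depend on the hypothesis class. It holds for arbitrary distributions and bounded losses, whatever the duality gap, and the predictor is deterministic when the inputs are non-atomic. We also prove a lower bound that applies to every way of querying the learner and combining its answers. Together, these results show that constrained learning costs $\tilde\Theta(\min\{m,\gamma/\eps,\eps^{-2}\})$ unconstrained learning problems.
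\end{abstract}

\section{Introduction}

A learning system is often required to do well by several standards at once: to be accurate overall, to treat each of many groups fairly, or to withstand each of many shifts in its inputs. These requirements are constraints on expected losses, taken under distributions that may have little in common. The theory of probably approximately correct constrained (PACC) learning of Chamon, Paternain, Calvo-Fullana, and Ribeiro~\cite{CPCR,CR} addresses them by a reduction. One repeatedly minimizes a weighted sum of the losses, which is an ordinary learning problem, and adjusts the weights in between. The same reduction underlies fair classification~\cite{ABDLW,Cotter}, robust optimization~\cite{CLSS}, and multi-distribution learning~\cite{ZZCDL}. It leads to a basic question: how many unconstrained problems does it take to solve a constrained one?

Two difficulties stand in the way of an answer. The first is \emph{primal recovery}. The models returned by the unconstrained learner may all be infeasible, even at the optimal weights. Guarantees for individual iterates rely on curvature~\cite{ECR}, on additional recovery conditions~\cite{RPK}, or on minimizing an augmented Lagrangian, which is no longer an ordinary risk~\cite{BHR}; see also~\cite{BHCR}. In general one has to combine several models, and the usual way to do so is to pick one at random for each input.

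The second is the cost of doing so. With $m$ constraints and accuracy $\eps$, multiplicative weights uses $O(\eps^{-2}\log m)$ training runs~\cite{FS,ABDLW,CLSS,ZZCDL}, and cutting planes use $\tilde O(m)$. For methods that randomize among Lagrangian minimizers, the rate $\eps^{-2}$ cannot be improved once $m$ is large~\cite{KY}. The exceptions that we know of need extra structure. A rate of $\tilde O(1/\eps)$ was recently established for optimizing Euclidean-Lipschitz functions over the $\ell_1$ ball~\cite{BGMM,MG,Loginov}. Such a Hilbertian structure is present when all risks are evaluated on the same inputs, but not for general distributions. In boosting, aggregation rules richer than majority votes also break a quadratic barrier, with a bound that grows with the VC dimension of the base class~\cite{AGHM}.

This paper answers the question up to logarithmic factors. Its main contribution is a reduction that needs only $\tilde O(\gamma/\eps)$ training runs for any hypothesis class and any distributions, where $\gamma$ depends only on the losses (Theorem~\ref{T:main}). It trains on the same Lagrangians as~\cite{CPCR}, but \emph{stacks} the resulting models~\cite{Wolpert}, meaning that its prediction is a learned function of their outputs. Unlike the near-PACC bound of~\cite{CPCR}, the guarantee has no parametrization error and needs neither decomposability nor strict feasibility. A lower bound shows that the best of this method and the two classical ones is always optimal (Theorem~\ref{T:lower}). These results count training runs. The computation between runs does not involve the hypothesis class, but we do not show that it takes polynomial time.

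The argument has three steps. We first replace the losses by a smooth convex surrogate, in which one model can be subtracted from another (Section~\ref{S:surrogate}). We then make all the progress that simple functions of the existing models allow (Section~\ref{S:free}). Finally, we add a new model and subtract its best imitation by those functions (Section~\ref{S:call}). If the imitation is good, the two nearly cancel on every constraint, and we can take a step of size about $\eps$ instead of $\eps^2$. If it is poor, the new model reveals information about the label of a sample and the distribution it came from. There is only a logarithmic amount of such information to reveal.

\section{A Primer on Reductions}

Let $\fD_0,\dots,\fD_m$, $m\ge1$, be distributions on $\cX\times\cY$, where $\cX\subseteq\R^d$ and $\cY$ is finite. Let $\cA$ be a set of outputs, such as labels or vectors of scores, and let $\cH$ be a class of maps $h:\cX\to\cA$. All maps are taken to be measurable. Given losses $\ell_i:\cA\times\cY\to[0,1]$ and thresholds $c_i\in[0,1]$, write $R_i(h)=\E_{\fD_i}[\ell_i(h(x),y)]$ and consider
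\begin{equation}\label{P:csl}
P^\star=\inf_{h\in\cH}\ R_0(h)\quad\text{subject to}\quad R_i(h)\le c_i,\quad i=1,\dots,m. \tag{P-CSL}
\end{equation}
We assume that this problem is feasible.

A \emph{randomized predictor} assigns to each $x$ a distribution on $\cA$, and its risks are averaged over that distribution. A \emph{mixture} is the special case that draws one of finitely many models independently of $x$. We denote by $\bar P^\star\le P^\star$ the value of~\eqref{P:csl} over mixtures of members of $\cH$. For $w$ in the probability simplex $\Delta\subset\R^{m+1}$, a subscript $w$ denotes an average, as in $R_w=\sum_iw_iR_i$. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in $m$, $|\cY|$, $1/\eps$, and $1/\delta$.

\subsection{The unconstrained learner}

We access $\cH$ only through an unconstrained learner, which we call the \emph{oracle}.

\begin{assumption}\label{A:oracle}
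For a known $\rho\ge0$, the oracle maps each $w\in\Delta$ to a model $\Or(w):\cX\to\cA$ such that
\[
R_w(\Or(w))\le\inf_{h\in\cH}R_w(h)+\rho .
\]
\end{assumption}

Up to scaling and a constant, $R_w$ is the Lagrangian of~\eqref{P:csl} with multipliers $w_i/w_0$. Suppose that all empirical risks are within $\zeta$ of their expectations, uniformly over $\cH$, as in~\cite[Assumption~2]{CPCR}. Then a $\rho_0$-approximate minimizer of the weighted empirical risk satisfies Assumption~\ref{A:oracle} with $\rho=\rho_0+2\zeta$. We regard the training data of the oracle as fixed.

\subsection{The complexity of the losses}

Let $\Omega=\{0,\dots,m\}\times\cY$. For $\omega=(i,y)$ we write $\ell_\omega(a)=\ell_i(a,y)$.

\begin{assumption}\label{A:gamma}
For some $\gamma\ge1$, there are vectors $\phi(a)$ and $u_\omega$ in a Hilbert space such that
\[
\ell_\omega(a)=\ip{u_\omega}{\phi(a)},\qquad\|\phi(a)\|\le1,\qquad\|u_\omega\|\le\gamma .
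\]
\end{assumption}

This only names a parameter, since every family of losses has such a factorization. In common cases, $\gamma$ does not grow with $m$.

\begin{proposition}\label{T:gamma}
Assumption~\ref{A:gamma} holds with
\begin{enumerate}[(a)]
\item $\gamma=\sqrt K$ if $|\cA|=K$;
\item $\gamma=1+M$ if $\cA=[0,1]$ and each $\ell_\omega$ is $M$-Lipschitz, $M>0$;
\item $\gamma=\sqrt{k|\cY|}$ if there are $k$ distinct functions among $\ell_0,\dots,\ell_m$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let the $\phi(a)$ be the standard basis of $\R^K$. For (b), work in $\R\oplus L_2[0,1]$ and take
\[
\phi(a)=(1,\sqrt M\,\mathbf 1_{[0,a]})/\sqrt{1+M},\qquad u_\omega=\sqrt{1+M}\,(\ell_\omega(0),\ell_\omega'/\sqrt M).
\]
For (c), let $\phi(a)$ list the $k|\cY|$ loss values of $a$, divided by $\sqrt{k|\cY|}$.
\end{proof}

\subsection{The limits of randomization}

The next example, in the spirit of~\cite{KY}, shows that mixtures are slow even for binary outputs, non-atomic inputs, and an exact oracle.

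\begin{example}\label{X:mixture}
Let $K\ge2$ be a power of two and $W\in\{\pm1\}^{K\times K}$ a Hadamard matrix, so that $\|Wv\|_\infty\ge\|v\|_2$ for all $v$. Let $\cX=[0,K)$ and $\cA=\{\pm1\}$. The model $h_k$ equals $W_{jk}$ on $[j-1,j)$. The model $h^\star$ agrees with $h_k$ on the $k$th of $K$ equal parts of each of these intervals. Take $\cH=\{h_1,\dots,h_K,h^\star\}$ and a zero objective. For each $j$, require that the mean prediction on $[j-1,j)$ be $K^{-1}\sum_kW_{jk}$. This amounts to $2K$ constraints with losses $(1\pm a)/2$.

The model $h^\star$ is feasible. Its risks are the averages of those of the $h_k$, so an exact oracle can answer every query with some $h_k$. If a mixture $p$ uses at most $K/2$ of them, then
\[
\|W(p-\mathbf 1/K)\|_\infty\ge\|p-\mathbf 1/K\|_2\ge1/\sqrt{2K},
\]
and some constraint is violated by $1/\sqrt{8K}$. Reaching accuracy $\eps$ with a mixture therefore takes $\Omega(\min\{m,\eps^{-2}\})$ calls, although $\gamma=\sqrt2$.
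\end{example}

\section{Stacked Dual Learning}

A mixture ignores where its models agree and disagree. Our main result shows that using this information improves the dependence on $\eps$ quadratically.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:oracle} and~\ref{A:gamma} hold and let $\eps,\delta\in(0,1/2)$. There is an algorithm that makes
\begin{equation}\label{E:calls}
T=O\Big(\frac\gamma\eps\,\log\frac{m|\cY|}{\eps}\,\log^2\frac1\eps\Big)
\end{equation}
oracle calls, draws $\tilde O(m\gamma^2/\eps^5)$ fresh samples from each $\fD_i$, and returns a randomized predictor $f$ such that, with probability at least $1-\delta$,
\begin{equation}\label{E:goal}
R_0(f)\le\bar P^\star+\rho+\eps\qquad\text{and}\qquad R_i(f)\le c_i+\rho+\eps,\quad i=1,\dots,m .
\end{equation}
The predictor depends on $x$ only through the outputs at $x$ of the models returned by the oracle. If the input marginals of the $\fD_i$ are non-atomic, then a deterministic predictor satisfying~\eqref{E:goal} can be obtained within the same bounds.
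\end{theorem}

For the converse, we give the algorithm a stronger oracle. Besides weights $w$, a \emph{cost-sensitive oracle} accepts any probability measure $\nu$ on $\cX$ and any cost $C:\cX\times\cA\to[0,1]$. It returns a member of $\cH$ that minimizes $\E_\nu[C(x,h(x))]$ to within $\rho$. This covers training on arbitrarily reweighted or relabeled data. The algorithm knows the losses and thresholds, learns about $\cH$ only from the answers, and can evaluate these at every input.

\begin{theorem}\label{T:lower}
There are absolute constants $\eps_0,C_0>0$ such that the following holds for $m\ge3$, $\gamma\ge2$, and $0<\rho\le\eps\le\eps_0$. Suppose that an algorithm makes at most $T$ calls to a cost-sensitive oracle and achieves~\eqref{E:goal} with probability at least $1/2$ on every feasible problem with $m$ constraints, binary labels, non-atomic inputs, and losses satisfying Assumption~\ref{A:gamma}. Then
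\[
T\ \ge\ \frac{C_0}{\log(1/\eps)}\,\min\Big\{m,\ \frac\gamma\eps,\ \frac1{\eps^2}\Big\}.
\]
The algorithm may use unlimited computation and any number of samples fixed in terms of $(m,\gamma,\rho,\eps)$, and it may return any randomized predictor.
\end{theorem}

\begin{corollary}\label{T:cor}
In the range of Theorem~\ref{T:lower}, the worst-case number of unconstrained problems needed to solve~\eqref{P:csl} in the sense of~\eqref{E:goal} is $\tilde\Theta(\min\{m,\gamma/\eps,\eps^{-2}\})$.
\end{corollary}

Theorem~\ref{T:lower} and Corollary~\ref{T:cor} are proved in Appendices~\ref{App:lower} and~\ref{App:cor}. Three aspects of Theorem~\ref{T:main} deserve comment before we prove it.

\begin{enumerate}[(a)]
\item \emph{The guarantee.} Condition~\eqref{E:goal} is a one-sided, improper form of PACC learning: $f$ need not lie in $\cH$ and may do better than $P^\star$. Strict feasibility is not required, but it makes the constraints exact when it holds. Suppose that some $h\in\cH$ meets all of them with margin $s\ge\rho+\eps$, and lower each $c_i$ by $\rho+\eps$. Mixing in $h$ with weight $(\rho+\eps)/s$ shows that $\bar P^\star$ grows by at most that amount.

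\item \emph{Samples.} The complexity of $\cH$ enters only through the data that the oracle needs to reach accuracy $\rho$. The additional samples are used to learn the stacking rule, and their number does not depend on $\cH$ or $d$. We have not optimized it.

\item \emph{Computation.} Between calls, the algorithm optimizes over a family of cost-sensitive linear classifiers with $m+1$ parameters, defined in~\eqref{E:plugin}. Exhaustive search over this family takes time exponential in $m$.
\end{enumerate}

In the proof, we aim for error $18\eps$ and failure probability $3\delta$, and rescale at the end. We take $1/\eps$ to be an integer no smaller than $8$. We also take $\cA$ to be finite, so that the vectors in Assumption~\ref{A:gamma} lie in some $\R^p$. No bound will depend on $|\cA|$ or $p$, and Appendix~\ref{App:main} removes this restriction. The parameters are
\begin{equation}\label{E:params}
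L=\ln\frac{|\Omega|}\eps,\qquad\tau=\frac\eps L,\qquad\lambda=\frac{\eps}{\gamma\sqrt{2L}},\qquad\kappa=\frac{\eps}{256\gamma L},\qquad T_0=\Big\lceil\frac1\kappa\ln\frac2\eps\Big\rceil .
\end{equation}

\subsection{The surrogate losses}\label{S:surrogate}

A distribution on $\cA$ corresponds to a point in the convex hull of the $\phi(a)$. Subtracting models takes us out of this hull, so we extend the losses to all $\theta\in\R^p$. Let $U$ be the convex hull of the $u_\omega$, and define
\[
\psi(u)=\min_{a\in\cA}\ip u{\phi(a)},\qquad b(\theta)=\max_{u\in U}\big[\psi(u)-\ip u\theta\big].
\]
Let $u(\theta)$ be a maximizer. Since $b$ is convex and Lipschitz, $u(\theta)=-\nabla b(\theta)$ almost everywhere. With $\xi\sim N(0,I_p)$, set
\begin{align*}
\sigma_\omega(\theta)&=\ip{u_\omega}\theta+\E\big[b(\theta+\lambda\xi)\big],\\
q(\theta,a)&=\E\big[\ip{u(\theta+\lambda\xi)}{\phi(a)}-\psi(u(\theta+\lambda\xi))\big]\in[0,1],\\
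z_\omega(\theta,a)&=\ell_\omega(a)-q(\theta,a)\in[-1,1].
\end{align*}
The function $\sigma_\omega$ is a Gaussian smoothing of a standard conjugate surrogate~\cite{DKR}. The number $q(\theta,a)$ is the regret of output $a$ under the costs implied by $\theta$. We extend $\phi$, $\ell_\omega$, $q$, and $z_\omega$ linearly to distributions on $\cA$.

\begin{proposition}\label{T:surrogate}
The following hold for all $\theta\in\R^p$, $a\in\cA$, and distributions $a'$ on $\cA$.
\begin{enumerate}[(a)]
\item There is a distribution $\pi(\theta)$ on $\cA$ with $\ell_\omega(\pi(\theta))\le\sigma_\omega(\theta)$ for all $\omega$. Moreover, $\sigma_\omega(\phi(a))\le\ell_\omega(a)+\eps$.
\item Each $\sigma_\omega$ is $2\gamma$-Lipschitz, has a $(\gamma/\lambda)$-Lipschitz gradient, and satisfies
\[
\ip{\nabla\sigma_\omega(\theta)}{\phi(a)-\theta}\le z_\omega(\theta,a)-\sigma_\omega(\theta)+\eps .
\]
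\item For $\theta^+=\theta+\kappa(\phi(a)-\phi(a'))$,
\[
\sigma_\omega(\theta^+)-\sigma_\omega(\theta)\le\kappa\Big[z_\omega(\theta,a)-z_\omega(\theta,a')+\frac{q(\theta,a)+q(\theta,a')}{32}+2\eps\Big].
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{App:surrogate}.
\end{proof}

Part (c) says that the curvature along a difference of two outputs is small unless one of them has large regret. It rests on the multiplicative stability of Gaussian averages, a tool from differential privacy that has also been used in online learning~\cite{AJLMT}.

\subsection{Progress without the oracle}\label{S:free}

Fix a target $c_0\in[0,1]$ for the objective and treat it as one more constraint. The \emph{state} of our algorithm consists of a map $\theta:\cX\to\R^p$ and a forecast $r(\omega\mid x)$ satisfying
\begin{equation}\label{E:forecast}
r(\omega\mid x)\ge\eps/|\Omega|,\qquad\sum_{\omega}r(\omega\mid x)\le1 .
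\end{equation}
The forecast guesses which distribution produced $x$ and what its label is. Write $\E_i$ for the expectation over $(x,y)\sim\fD_i$ with $\omega=(i,y)$, and let
\[
S_i=\E_i\big[\sigma_\omega(\theta(x))\big],\qquad I_i=-\E_i\big[\ln r(\omega\mid x)\big]\in[0,L],\qquad J_i=S_i-c_i+\kappa I_i .
\]
The potential of the state and its dual weights are
\[
\Phi=\tau\ln\sum_{i=0}^m e^{J_i/\tau},\qquad w_i=e^{(J_i-\Phi)/\tau}.
\]
Placing a primal regularizer inside each constraint echoes Sherman's area convexity~\cite{Sherman}. The term $\kappa I_i$ will play the role of the second-order corrections in~\cite{CMS}.

The difference $\Phi-J_w$ is $\tau$ times the entropy of $w$, which is at most $\eps$. Since also $\kappa L\le\eps$, Proposition~\ref{T:surrogate}(a) gives
\begin{equation}\label{E:sandwich}
-1\le\max_i\big[R_i(\pi\circ\theta)-c_i\big]\le\Phi\le S_w-c_w+2\eps .
\end{equation}
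It therefore suffices to make $\Phi$ small. For a possibly randomized predictor $g$, define
\[
Q_i(g)=\E_i\big[q(\theta(x),g(x))\big],\qquad Z_i(g)=R_i(g)-Q_i(g).
\]
The \emph{plug-in rules} of the state are indexed by $\alpha\in(\eps\mathbb Z\cap[-2,2])^{m+1}$ and given by
\begin{equation}\label{E:plugin}
g_\alpha(x)=\argmin_{a\in\cA}\sum_{\omega=(i,y)}r(\omega\mid x)\big[\alpha_iz_\omega(\theta(x),a)+2q(\theta(x),a)\big],
\end{equation}
with ties broken in a fixed order. These rules are available without calling the oracle. Whenever one of them offers an advantage, we take a Frank--Wolfe step~\cite{FW} towards it.

\begin{proposition}\label{T:free}
Let $D=2+2\kappa T_0$ and $\eta=\eps\tau/(10\gamma^2D^2)$. Suppose that $\|\theta(x)\|\le D-1$ for all $x$ and that a plug-in rule $g$ has $Z_w(g)<S_w-2\eps$. Then the update
\begin{equation}\label{E:free}
\theta^+(x)=(1-\eta)\theta(x)+\eta\,\phi(g(x))
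\end{equation}
lowers $\Phi$ by at least $\eta\eps/2$.
\end{proposition}

\begin{proof}
See Appendix~\ref{App:progress}.
\end{proof}

We call a state \emph{stationary} if $Z_w(g)\ge S_w-2\eps$ for all its plug-in rules. By linearity, the same inequality then holds for their mixtures. Testing against Bayes rules in this way is related to decision calibration~\cite{ZKSME}.

\subsection{Progress from an oracle call}\label{S:call}

Given a new model $h$, we find its best imitation among the mixtures of plug-in rules. That is, we let $\bar g$ minimize
\begin{equation}\label{E:mimic}
\frac12\sum_iw_i\big(Z_i(g)-Z_i(h)\big)^2+Q_w(g)
\end{equation}
over these mixtures, and we set $e_i=Z_i(\bar g)-Z_i(h)\in[-2,2]$. Let $\alpha$ be $e$ with its entries rounded towards zero to multiples of $\eps$.

To keep the description of the state short, we replace $\bar g$ by a uniform mixture $\tilde g$ of $k_0=\lceil4L/\eps^2\rceil$ plug-in rules whose values of $Z_i$ and $Q_i$ are all within $\eps$ of those of $\bar g$. One exists because, by Hoeffding's inequality, $k_0$ independent draws from $\bar g$ fail with probability at most $4(m+1)e^{-2L}<1$.

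Omitting the argument $\theta(x)$ of $z_\omega$ and $q$, define for $\omega=(i,y)$
\[
t(x,\omega)=\frac1{16}\Big[\alpha_i\big(z_\omega(g_\alpha(x))-z_\omega(h(x))\big)+2\big(q(g_\alpha(x))-q(h(x))\big)\Big].
\]
The new state is
\begin{equation}\label{E:update}
\begin{aligned}
\theta^+(x)&=\theta(x)+\kappa\big[\phi(h(x))-\phi(\tilde g(x))\big],\\
r^+(\omega\mid x)&=(1-\eps)\,r(\omega\mid x)\big(1+t(x,\omega)\big)+\eps/|\Omega| .
\end{aligned}
\end{equation}
The second line uses a distinguisher to improve a forecast, as in the regularity lemma of~\cite{TTV}. The key fact is that the resulting gain in log loss pays for the variance of the first line across the constraints.

\begin{proposition}\label{T:call}
If the state is stationary, then for every $h:\cX\to\cA$ the update~\eqref{E:update} preserves~\eqref{E:forecast} and yields
\[
\Phi^+\le(1-\kappa)\Phi+\kappa\big(R_w(h)-c_w+11\eps\big).
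\]
\end{proposition}

\begin{proof}
See Appendix~\ref{App:progress}.
\end{proof}

Simply mixing $h$ into the current predictor gives a recursion of this form only for $\kappa$ of order $\eps^2$. Here $\kappa$ is of order $\eps/\gamma$, up to a logarithm.

\section{A Stacked Learning Algorithm}

Algorithm~\ref{L:alg} alternates between the two updates. It rounds its queries to a fixed $\eps$-net $\mathcal N\subset\Delta$ in the $\ell_1$ norm, of size at most $(3/\eps)^{m+1}$. The weights $w$ and the plug-in rules always refer to the current state.

\begin{algorithm}[h]
\caption{Stacked dual learning with target $c_0$}\label{L:alg}
\begin{algorithmic}[1]
\State Set $\theta\equiv\phi(a_0)$ for a fixed $a_0\in\cA$, and $r\equiv1/|\Omega|$
\For{$T_0$ rounds}
  \While{some plug-in rule $g$ has $Z_w(g)<S_w-2\eps$}
    \State Apply~\eqref{E:free}
  \EndWhile
  \State Choose $\hat w\in\mathcal N$ with $\|\hat w-w\|_1\le\eps$ and obtain $h=\Or(\hat w)$
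  \State Compute $\alpha$ and $\tilde g$ from~\eqref{E:mimic} and apply~\eqref{E:update}
\EndFor
\State \Return $f=\pi\circ\theta$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{T:alg}
For any distributions and any oracle answers, Algorithm~\ref{L:alg} performs $O(\gamma^2L^4/\eps^3)$ updates~\eqref{E:free}. If every answer satisfies $R_w(h)-c_w\le\rho'$ for some $\rho'\ge0$, then $R_i(f)\le c_i+\rho'+12\eps$ for $i=0,\dots,m$.
\end{proposition}

\begin{proof}
The quantity $\max\{1,\sup_x\|\theta(x)\|\}$ does not grow under~\eqref{E:free} and grows by at most $2\kappa$ under~\eqref{E:update}. Proposition~\ref{T:free} therefore applies throughout.

By~\eqref{E:sandwich} and Proposition~\ref{T:surrogate}(a), the potential starts at no more than $1+3\eps\le2$ and never falls below $-1$. By Proposition~\ref{T:call}, each oracle step raises it by at most $4\kappa$. Hence the number of updates~\eqref{E:free} is at most $2(3+4\kappa T_0)/(\eta\eps)=O(\gamma^2L^4/\eps^3)$.

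For the second claim, each round multiplies the positive part of $\Phi-\rho'-11\eps$ by at most $1-\kappa$. At the end, this part is at most $2e^{-\kappa T_0}\le\eps$, and~\eqref{E:sandwich} concludes the proof.
\end{proof}

Since Proposition~\ref{T:alg} holds for all distributions, it holds for empirical ones. To obtain Theorem~\ref{T:main}, we run Algorithm~\ref{L:alg} on a fresh sample and locate $c_0$ by bisection. The output generalizes because, given the oracle, it has a short description. For non-atomic inputs, its remaining randomness can be fixed separately on each cell of a fine partition, following the idea of~\cite{CNG}. Appendix~\ref{App:main} gives the details.

\section{Applications}

We specialize Theorem~\ref{T:main} to the two settings that motivate~\cite{CPCR}.

\subsection{Robust learning}

Let $\fD_0$ be a nominal distribution and $\fD_1,\dots,\fD_m$ fixed shifted or corrupted versions of it. Suppose that all of them are scored with the same bounded loss, which may be non-convex or discontinuous and may act on score vectors of any dimension. By Proposition~\ref{T:gamma}(c), $\tilde O(\sqrt{|\cY|}/\eps)$ training runs suffice. Bisecting over a common threshold instead of $c_0$ gives the same bound for minimizing $\max_iR_i$, which is the goal of multi-distribution learning. The algorithms in~\cite{CLSS,ZZCDL} use $\tilde O(\eps^{-2})$ runs for that problem, although~\cite{ZZCDL} needs fewer samples.

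\subsection{Fair classification}

For binary decisions, any rate constraints have $\gamma\le\sqrt2$. This includes a bound on the difference between the rates of two groups: mix the two distributions evenly and append to the label a bit that records which was drawn. The groups may be small, may overlap, and need not be identifiable from $x$.

If $\cH$ has VC dimension $d_{\rm VC}$, weighted empirical risk minimization satisfies Assumption~\ref{A:oracle} with $\rho=\eps$, with probability $1-\delta$, given $O((d_{\rm VC}+\log(m/\delta))/\eps^2)$ samples per distribution. For non-atomic inputs, we thus obtain a single deterministic classifier that is $O(\eps)$-optimal and $O(\eps)$-feasible from $\tilde O(1/\eps)$ calls and $\tilde O(d_{\rm VC}/\eps^2+m/\eps^5)$ samples per distribution. The reduction of~\cite{ABDLW} makes $\tilde O(\eps^{-2})$ calls and returns a mixture.

\section{Conclusion}

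We determined, up to logarithmic factors, how many unconstrained learning problems are needed to solve a constrained one. For classification with a fixed number of classes, the answer is $\min\{m,1/\eps\}$, whereas randomizing among Lagrangian minimizers requires $\min\{m,1/\eps^2\}$. The gain needs no convexity and no assumption on the hypothesis class. It comes from using the trained models as features. We leave open whether the same number of calls can be achieved with polynomial computation between them, and whether the number of additional samples per distribution can be made logarithmic in $m$.

\appendices

\section{Proof of Proposition~\ref{T:surrogate}: The Surrogate Losses}\label{App:surrogate}

Write $B(\theta)=\E[b(\theta+\lambda\xi)]$, so that $\nabla B(\theta)=-\E[u(\theta+\lambda\xi)]$. The Gaussian maximal inequality gives
\begin{equation}\label{E:width}
\lambda\,\E\Big[\max_{u\in U}|\ip u\xi|\Big]\le\lambda\gamma\sqrt{2\ln(2|\Omega|)}\le\eps .
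\end{equation}

\noindent\textbf{Part (a).} By the minimax theorem,
\[
b(\theta)=\min_\pi\max_\omega\big[\ell_\omega(\pi)-\ip{u_\omega}\theta\big],
\]
where $\pi$ ranges over distributions on $\cA$. Let $\pi(\theta)$ be a fixed minimizer. The first claim follows from Jensen's inequality $b\le B$. The second follows from $b(\phi(a))\le0$ and from $B\le b+\eps$, which is a consequence of~\eqref{E:width}.

\medskip\noindent\textbf{Part (b).} Since $\|u\|\le\gamma$ on $U$, we have $\|\nabla\sigma_\omega\|\le2\gamma$. The total variation distance between $N(\theta,\lambda^2I)$ and $N(\theta',\lambda^2I)$ is at most $\|\theta-\theta'\|/(2\lambda)$, so $\nabla B$ is $(\gamma/\lambda)$-Lipschitz.

For $u=u(\theta+\lambda\xi)$, we have $\psi(u)=b(\theta+\lambda\xi)+\ip u{\theta+\lambda\xi}$. Substituting this in the definition of $q$ yields
\[
\ip{\nabla B(\theta)}{\phi(a)-\theta}=-q(\theta,a)-B(\theta)-\lambda\E\ip u\xi\le-q(\theta,a)-B(\theta)+\eps .
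\]
Adding $\ip{u_\omega}{\phi(a)-\theta}$ to both sides proves the inequality.

\medskip\noindent\textbf{Part (c).} Let $\|\theta'-\theta\|\le2\kappa$ and $s=\|\theta'-\theta\|/\lambda$. By~\eqref{E:params}, $s\sqrt{2L}\le1/64$. Under $N(\theta',\lambda^2I)$, the logarithm of its density ratio to $N(\theta,\lambda^2I)$ is distributed as $s\zeta+s^2/2$, with $\zeta$ standard normal. Outside the event $\zeta>\sqrt{2L}$, which has probability at most $e^{-L}\le\eps$, the ratio is therefore at most $33/32$.

The function $q(\cdot,a)$ is the Gaussian average of a $[0,1]$-valued function, and so is $q(\cdot,a')$. Applying the previous bound in both directions gives
\[
q(\theta',a')\le\tfrac{33}{32}\,q(\theta,a')+\eps,\qquad q(\theta',a)\ge\tfrac{31}{32}\,q(\theta,a)-\eps .
\]
Moreover,
\[
\ip{\nabla\sigma_\omega(\theta')}{\phi(a)-\phi(a')}=\ell_\omega(a)-\ell_\omega(a')-q(\theta',a)+q(\theta',a').
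\]
Integrating along the segment from $\theta$ to $\theta^+$, whose length is at most $2\kappa$, proves the claim.\hfill$\blacksquare$

\section{Proofs of Propositions~\ref{T:free} and~\ref{T:call}: The Two Updates}\label{App:progress}

Both proofs use the following fact. If $J_i^+\le J_i+d_i+C$ and $|d_i|\le\tau$ for all $i$, then
\begin{equation}\label{E:softmax}
\Phi^+\le\Phi+C+\tau\ln\sum_iw_ie^{d_i/\tau}\le\Phi+C+\sum_iw_id_i+\frac1\tau\sum_iw_id_i^2 .
\end{equation}
Here we used $e^s\le1+s+s^2$ for $|s|\le1$, and $\ln(1+s)\le s$.

\medskip\noindent\textbf{Proof of Proposition~\ref{T:free}.} Note that $\|\phi(g(x))-\theta(x)\|\le D$, and let
\[
d_i=\eta\,\E_i\ip{\nabla\sigma_\omega(\theta(x))}{\phi(g(x))-\theta(x)} .
\]
Then $|d_i|\le2\gamma D\eta\le\tau$. By Proposition~\ref{T:surrogate}(b), the hypothesis of~\eqref{E:softmax} holds with $C=\gamma D^2\eta^2/(2\lambda)\le\gamma^2D^2\eta^2/\tau$, and
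\[
\sum_iw_id_i\le\eta\big(Z_w(g)-S_w+\eps\big)\le-\eta\eps .
\]
Hence $\Phi^+\le\Phi-\eta\eps+5\gamma^2D^2\eta^2/\tau=\Phi-\eta\eps/2$.\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Proposition~\ref{T:call}.} Unless marked with a plus sign, all quantities refer to the state before the update. Write $g=g_\alpha$ and
\[
V_i=e_i^2+Q_i(g)+Q_i(\bar g)+Q_i(h).
\]

\smallskip\noindent\emph{The forecast.} We have $|t|\le3/8$. Since $g(x)$ minimizes the expression in~\eqref{E:plugin} and $h(x)$ is a competitor, $\sum_\omega r(\omega\mid x)t(x,\omega)\le0$ for every $x$. Thus $r^+$ satisfies~\eqref{E:forecast}. Let $\beta_i=\E_i[t-t^2]$. From $\ln(1+t)\ge t-t^2$ and $-\ln(1-\eps)\le2\eps$, we get
\begin{equation}\label{E:info}
I_i^+-I_i\le-\beta_i+2\eps .
\end{equation}

Next we bound $\beta_w$ from below. The derivative of~\eqref{E:mimic} at $\bar g$ in the direction of $g$ is nonnegative. Rearranged, this says that
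\[
\sum_iw_ie_i\big(Z_i(g)-Z_i(h)\big)+Q_w(g)\ge\sum_iw_ie_i^2+Q_w(\bar g).
\]
Replacing $e_i$ by $\alpha_i$ on the left changes that side by at most $2\eps$. Adding $Q_w(g)-2Q_w(h)$ to both sides then gives
\[
16\sum_iw_i\E_i[t]\ge V_w-3Q_w(h)-2\eps .
\]
On the other hand, $|\alpha_i|\le|e_i|$, $z_\omega\in[-1,1]$, and $q\in[0,1]$. These imply
\begin{equation}\label{E:tsquare}
\E_i[t^2]\le\frac{e_i^2+Q_i(g)+Q_i(h)}{32}=\frac{V_i-Q_i(\bar g)}{32}.
\end{equation}
Combining the last two displays,
\begin{equation}\label{E:gain}
\beta_w\ge\frac{V_w+Q_w(\bar g)}{32}-\frac3{16}Q_w(h)-\frac\eps8 .
\end{equation}

\smallskip\noindent\emph{The predictor.} Apply Proposition~\ref{T:surrogate}(c) at each $x$, with $a=h(x)$ and $a'=\tilde g(x)$. The statistics of $\tilde g$ are within $\eps$ of those of $\bar g$, so
\[
S_i^+-S_i\le\kappa\Big[-e_i+\frac{Q_i(h)+Q_i(\bar g)}{32}+4\eps\Big].
\]
Together with~\eqref{E:info}, this gives
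\[
J_i^+\le J_i+\kappa v_i+6\kappa\eps,\qquad\text{where}\quad v_i=-e_i-\beta_i+\frac{Q_i(h)+Q_i(\bar g)}{32}.
\]

\smallskip\noindent\emph{The potential.} Stationarity, applied to the mixture $\bar g$, yields
\[
e_w=Z_w(\bar g)-Z_w(h)\ge S_w-2\eps-R_w(h)+Q_w(h).
\]
Substitute this and~\eqref{E:gain} in the definition of $v_w$. The terms $Q_w(\bar g)/32$ cancel, and the remaining explicit terms in $Q_w(h)$ have total coefficient $-1+3/16+1/32<0$. Hence
\[
v_w\le R_w(h)-S_w-\frac{V_w}{32}+3\eps .
\]
For the second moment, $|\beta_i|\le\frac{11}8\E_i|t|$ and~\eqref{E:tsquare} give $|\beta_i|\le\sqrt{V_i}/4$. Also $|e_i|\le\sqrt{V_i}$ and $Q_i(h)+Q_i(\bar g)\le\sqrt{2V_i}$. It follows that $v_i^2\le4V_i$.

Since $|v_i|\le3$ and $\kappa/\tau\le1/256$, we may use~\eqref{E:softmax} with $d_i=\kappa v_i$. It gives
\[
\Phi^+\le\Phi+\kappa\Big[R_w(h)-S_w-\frac{V_w}{32}+\frac{V_w}{64}+9\eps\Big]\le\Phi+\kappa\big[R_w(h)-S_w+9\eps\big].
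\]
Finally, $S_w\ge\Phi+c_w-2\eps$ by~\eqref{E:sandwich}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{T:main}}\label{App:main}

\noindent\textbf{Generalization.} Suppose first that $\cA$ is finite. Draw $N$ samples from each $\fD_i$, and denote the empirical risks by $\hat R_i$. We run Algorithm~\ref{L:alg} on the empirical distributions, while defining its updates at every $x\in\cX$.

The \emph{record} of a run lists its updates in order. For an update~\eqref{E:free}, it stores the index of $g$. For an update~\eqref{E:update}, it stores $\hat w$, $\alpha$, and the $k_0$ indices that define $\tilde g$. Formulas~\eqref{E:plugin}, \eqref{E:free}, and~\eqref{E:update} involve neither the distributions nor the thresholds, and the map $\Or$ is fixed. The record therefore determines the output. The same formulas show, by induction, that the output depends on $x$ only through the values $h(x)$ of the oracle answers.

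By Proposition~\ref{T:alg}, a record contains
\[
O(\gamma^2L^4/\eps^3)+T_0(k_0+2)=O(\gamma^2L^4/\eps^3)
\]
vectors, each of which takes at most $(5/\eps)^{m+1}$ values. All possible outputs, together with the models $\Or(\hat w)$ for $\hat w\in\mathcal N$, thus lie in a set $\mathcal F$ that does not depend on the sample and has $\ln|\mathcal F|=O(m\gamma^2L^5/\eps^3)$. By Hoeffding's inequality and a union bound,
\[
N=O\Big(\frac{m\gamma^2L^5}{\eps^5}+\frac{\ln(1/\delta)}{\eps^2}\Big)
\]
samples ensure, with probability $1-\delta$, that $|\hat R_i-R_i|\le\eps$ on $\mathcal F$ for every $i$. We work on this event.

\medskip\noindent\textbf{Feasibility and near-optimality.} Say that a target $c_0$ \emph{passes} if its run returns $f$ with $\hat R_i(f)\le c_i+\rho+14\eps$ for $i=0,\dots,m$.

If $c_0\ge\bar P^\star$, then $\inf_{h\in\cH}R_{\hat w}(h)\le c_{\hat w}$ for every $\hat w$, since a mixture cannot have a smaller weighted risk than all its components. Each answer then satisfies $\hat R_w(h)-c_w\le\rho+2\eps$, where one $\eps$ comes from sampling and one from rounding $w$. By Proposition~\ref{T:alg}, $c_0$ passes. In particular, $c_0=1$ passes.

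Bisection on $\{0,\eps,\dots,1\}$ therefore finds, in $O(\log(1/\eps))$ runs, a passing target $c_0$ such that either $c_0=0$ or $c_0-\eps$ does not pass. In both cases $c_0\le\bar P^\star+\eps$, so the corresponding output satisfies~\eqref{E:goal} with $16\eps$ in place of $\eps$. The number of calls is $O(T_0\log(1/\eps))$, which is~\eqref{E:calls}.

\medskip\noindent\textbf{Infinite output sets.} Partition $[0,1]^\Omega$ into cubes of side $\eps$. For each cube that contains the loss vector of some output, choose one such output as its representative. Replacing the outputs of each oracle answer by their representatives makes the output set finite and raises $\rho$ by at most $\eps$.

\medskip\noindent\textbf{Deterministic predictors.} Suppose that the input marginals are non-atomic. Order $\R^d$ lexicographically, and let $F_i$ be the distribution function of the $i$th marginal in this order. If $x$ is drawn from that marginal, $\E[F_i(x)^k]$ is the probability that the first of $k+1$ independent draws is the largest, namely $1/(k+1)$. So $F_i(x)$ is uniform on $[0,1]$.

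Let $n=\lceil\eps^{-2}\ln((m+1)/\delta)\rceil$, and draw $\lceil n\ln((m+1)n/\delta)\rceil$ fresh inputs from each marginal. With probability $1-\delta$, for every $i$, the values of $F_i$ at these inputs meet each interval $((j-1)/n,j/n)$, $j=1,\dots,n$. The inputs then cut $\R^d$ into finitely many order intervals, each of mass at most $2/n$ under every marginal.

Draw an independent uniform seed for each order interval. At $x$, predict the quantile of the distribution $f(x)$ given by the seed of its interval, using a fixed order on the outputs. Once the seeds are drawn, this predictor is deterministic. Its $i$th risk is a sum of independent terms with total mean $R_i(f)$, whose squared ranges sum to at most $2/n$. By Hoeffding's inequality, it exceeds $R_i(f)+\eps$ with probability at most $e^{-n\eps^2}\le\delta/(m+1)$.

In total, the error is at most $18\eps$ and the failure probability at most $3\delta$. Rescaling $\eps$ and $\delta$ completes the proof.\hfill$\blacksquare$

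\section{Proof of Theorem~\ref{T:lower}}\label{App:lower}

\noindent\textbf{Parameters.} Let $K$ be the largest power of two not exceeding
\[
\min\Big\{\frac{\gamma^2}2,\ \frac m3,\ \frac1{6000\,\eps^2\ln(1/\eps)}\Big\},
\]
which is at least $1$ for small $\eps_0$. Set
\[
\beta=\big(2K\ln(2K/\eps)\big)^{-1/2},\qquad G=\min\Big\{\Big\lfloor\frac{\beta}{30\eps}\Big\rfloor,\ \Big\lfloor\frac m{3K}\Big\rfloor\Big\}.
\]
Since $\ln(2K/\eps)\le3\ln(1/\eps)$, we have $G\ge1$. Consequently, $GK\ge K$ and
\[
GK=\Omega\Big(\min\Big\{m,\ \frac{\sqrt K}{\eps\sqrt{\ln(1/\eps)}}\Big\}\Big).
\]
Whichever term determines $K$, these two bounds give $GK=\Omega(\min\{m,\gamma/\eps,\eps^{-2}\}/\ln(1/\eps))$. It suffices to show that an algorithm making at most $GK/2$ calls fails on a random instance.

\medskip\noindent\textbf{The instance.} Let $\cX=[0,G)$, with regions $\cX_l=[l-1,l)$, and divide each region into $M$ equal cells. We let $M\to\infty$ with everything else fixed, including the sample size. Take $\cY=\{\pm1\}$ and $\cA=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_K\}\subset\R^K$. Let $s:\cX\to\{\pm1\}^K$ be constant on cells, with independent uniform signs.

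The model $h_{l,k}$ equals $s_k(x)\mathbf e_k$ on $\cX_l$ and $0$ elsewhere. On each cell, the model $h^\star$ copies $h_{l,k}$ for an independent uniformly random pair $(l,k)$. A \emph{decoy} is a function that is constant on cells and differs from some $h_{l,k}$ on at most $n=\lceil\rho^{-2}\ln(10GK)\rceil$ of them. The class $\cH$ consists of $h^\star$ and the decoys.

Let $W_1,\dots,W_K$ be the rows of a Hadamard matrix. Under $\fD_{l,j}$, the input is uniform on $\cX_l$, and $\E[y\mid x]$ equals $\beta\ip{W_j}{s(x)}$ clipped to $[-1,1]$. Writing $|a|$ for the entrywise absolute value, we impose for each $(l,j)$
\begin{align}
\E_{\fD_{l,j}}\big[y\ip{W_j}{f(x)}\big]&\ge\beta/G-2\eps,\label{E:lbgain}\\
\Big|\E_{\fD_{l,j}}\big[\ip{W_j}{|f(x)|}\big]-\frac{\ip{W_j}{\mathbf 1}}{GK}\Big|&\le\eps.\label{E:lbbalance}
\end{align}
These are $3GK\le m$ constraints, with losses $(1-y\ip{W_j}a)/2$ and $(1\pm\ip{W_j}{|a|})/2$. A threshold above $1$ is lowered to $1$. The objective and any remaining constraints have zero loss. Taking $\phi(a)=(1,a,|a|)/\sqrt3$ gives a factorization with $\|u_\omega\|^2\le3(1+K)/4\le\gamma^2$.

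\medskip\noindent\textbf{Feasibility.} By Hoeffding's inequality, the expected absolute effect of clipping on a cell is at most
\[
2\beta Ke^{-1/(2\beta^2K)}=\beta\eps<\eps .
\]
By the law of large numbers, with probability $1-o(1)$ its average over $\cX_l$ is at most $\eps$ for all $(l,j)$. On this event, every predictor $f$ satisfies
\begin{equation}\label{E:clip}
\Big|\E_{\fD_{l,j}}\big[y\ip{W_j}{f(x)}\big]-\beta\,\E_{x\in\cX_l}\big[\ip{W_j}{s(x)}\ip{W_j}{f(x)}\big]\Big|\le\eps .
\end{equation}
On a cell of $\cX_l$, the variable $\ip{W_j}s\ip{W_j}{h^\star}$ has mean $1/G$, and $\ip{W_j}{|h^\star|}$ has mean $\ip{W_j}{\mathbf 1}/(GK)$. The cells are independent, so $h^\star$ is feasible with probability $1-o(1)$.

\medskip\noindent\textbf{The oracle.} The oracle returns the best decoy if it is $\rho$-optimal in $\cH$, and returns $h^\star$ otherwise. Consider the \emph{ideal run}, in which the best decoy is always returned. Its queries are independent of the random pairs that define $h^\star$.

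A query assigns to each cell a weight and a cost function with values in $[0,1]$. Outside the $n$ heaviest cells, each weight is at most $1/n$. The cost of $h^\star$ on these lighter cells is a sum of independent terms whose squared ranges sum to at most $1/n$. Its mean is the average cost there of the $h_{l,k}$.

One of the decoys takes the cheapest output on each of the $n$ heaviest cells and follows the cheapest $h_{l,k}$ elsewhere. By Hoeffding's inequality, $h^\star$ beats it by more than $\rho$ with probability at most $e^{-2\rho^2n}$. A union bound over the calls shows that the real and ideal runs coincide with probability at least $9/10$.

\medskip\noindent\textbf{Unrevealed signs.} Condition on the coins of the algorithm and on the positions of the samples within their cells, which are independent of $s$. A \emph{transcript} of the ideal run lists the cell and label of each sample. For each answer, it also lists a pair $(l,k)$ and the modifications made to $h_{l,k}$. There are at most $M^C$ transcripts, where $C$ does not depend on $M$.

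Fix a transcript, and let $E_l$ be the set of $k$ such that $(l,k)$ appears in it. The output $f$ associated with this transcript is a function only of the restrictions of $s_k$ to $\cX_l$ for $k\in E_l$, $l=1,\dots,G$. Given these signs, the quantity
\begin{equation}\label{E:hidden}
\E_{x\in\cX_l}\Big[\sum_{k\notin E_l}s_k(x)f_k(x)\Big],
\end{equation}
averaged also over the randomization of $f$, is an average of $M$ independent centered variables in $[-1,1]$. It exceeds $\eps$ with probability at most $e^{-M\eps^2/2}$. By a union bound over transcripts and regions, with probability $1-o(1)$ it is at most $\eps$ for the transcript that occurs and for every $l$.

\medskip\noindent\textbf{Failure.} Suppose that all the events above hold and that $f$ satisfies~\eqref{E:goal}. Since $\rho\le\eps$, it meets~\eqref{E:lbgain} with $6\eps$ in place of $2\eps$, and~\eqref{E:lbbalance} with $5\eps$ in place of $\eps$.

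There were at most $GK/2$ calls, so some region has $|E_l|\le K/2$. Let $p_k$ be the probability that $f(x)=\pm\mathbf e_k$ for $x$ uniform on that region. From~\eqref{E:lbbalance} and $\|Wv\|_\infty\ge\|v\|_2$, we get $\|p-\mathbf 1/(GK)\|_2\le5\eps$. Hence
\[
\sum_{k\in E_l}p_k\le\frac1{2G}+5\eps\sqrt K .
\]
Now average~\eqref{E:lbgain} over $j$. Using~\eqref{E:clip}, the orthogonality of the $W_j$, the bound on~\eqref{E:hidden}, and $\beta\sqrt K\le1$, we obtain
\[
\frac\beta G-6\eps\le\beta\,\E_{x\in\cX_l}\ip{s(x)}{f(x)}+\eps\le\beta\Big(\sum_{k\in E_l}p_k+\eps\Big)+\eps\le\frac\beta{2G}+7\eps .
\]
This gives $\beta/G\le26\eps$, contradicting the choice of $G$.

Thus, with probability at least $9/10-o(1)$, the instance is feasible and the algorithm fails on it. For large $M$, some feasible instance therefore makes the algorithm fail with probability greater than $1/2$.\hfill$\blacksquare$

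\section{Proof of Corollary~\ref{T:cor}}\label{App:cor}

Given Theorems~\ref{T:main} and~\ref{T:lower}, it remains to recall the two classical upper bounds. By the bisection in Appendix~\ref{App:main}, it suffices to meet any target $c_0\ge\bar P^\star$. Let $h_j$ be the answer to the $j$th query $w^j$. Estimate its risks to within $\eps$ from fresh samples, and let $s^j\in[-1,1]^{m+1}$ collect the estimated values of $R_i(h_j)-c_i$. Then $\ip{w^j}{s^j}\le\rho+\eps$.

If the $w^j$ are chosen by multiplicative weights, the average regret is at most $\eps$ after $O(\eps^{-2}\log m)$ rounds~\cite{FS}. Every entry of the average of the $s^j$ is then at most $\rho+2\eps$, so the uniform mixture of the answers suffices.

Alternatively, let $w^{k+1}$ be the centroid of
\[
\Delta_k=\{w\in\Delta:\ip w{s^j}\ge\rho+2\eps\text{ for all }j\le k\}.
\]
The new halfspace excludes this centroid, so Gr\"unbaum's theorem~\cite{Grunbaum} gives $\operatorname{vol}\Delta_{k+1}\le(1-1/e)\operatorname{vol}\Delta_k$. After $k=O(m\log(1/\eps))$ calls, we have $\operatorname{vol}\Delta_k<\eps^m\operatorname{vol}\Delta$.

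Some convex combination of the $s^j$ then has all entries at most $\rho+4\eps$. Otherwise, the minimax theorem would give $w^\star\in\Delta$ with $\ip{w^\star}{s^j}\ge\rho+4\eps$ for all $j$. The set $\Delta_k$ would contain $(1-\eps)w^\star+\eps\Delta$, whose volume is $\eps^m\operatorname{vol}\Delta$. Rescaling $\eps$ concludes the proof.\hfill$\blacksquare$

\end{document}
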